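\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Pz}{\mathbf{P}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{A Direct Proof of Asymptotic Normality for the Seller Risk-Aversion Estimator in Ascending Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the limit theorem for the seller risk-aversion estimator of Gimenes, Qi and Srisuma. The proof includes the first stage, and its main tools are convexity, Bernstein's inequality and Lindeberg's theorem. It covers every polynomial order and every bandwidth in the original theorem, and it gives the influence function explicitly. It also shows that the original statement omits a bias term and a condition on the distribution of reserve prices. We determine exactly when that statement holds, and give the limit law in the remaining cases as well.
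\end{abstract}

\section{Introduction}

A seller who dislikes the risk of not selling sets a low reserve price, so reserve prices carry information about risk attitudes. Gimenes, Qi and Srisuma (2025, GQS hereafter) build an estimator for ascending auctions on this observation. They estimate the distribution of valuations by the augmented quantile regression (AQR) of Gimenes and Guerre (2022, GG22 hereafter). They then fit the seller's first-order condition (FOC) by least squares. Their main result, Theorem 2, states that with $L$ auctions the resulting estimator satisfies
\begin{equation}
\sqrt L(\widehat\theta-\theta_0)\overset{d}{\to}N(0,\sigma_0^2/H^2),\qquad 0<\sigma_0<\infty, \label{claim}
\end{equation}
where $H$ is the mean squared derivative of the FOC in $\theta$. The polynomial order $s\ge1$ and the bandwidth $h$ are required to satisfy
\begin{equation}
Lh^{4s}\to0,\qquad \log^2L=o(Lh^3). \label{bw}
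\end{equation}

The proof in GQS is the only one we know. It takes the bias, variance and Bahadur expansions of AQR from the supplement of GG22. It then proves Donsker properties for classes of inverse and composite functions, differentiates the criterion in the nuisance functions, and invokes the central limit theorem for AQR functionals in GG22.

Our proof uses none of these results. It rests on three observations. First, the AQR score near the truth differs from the score along the true quantile curve only for bids whose rank lies in a window of length $O(h)$. One bound on this difference linearizes the first stage, even at an estimated quantile level. Second, the FOC holds without error in every auction. The second stage is therefore a least squares problem with zero residuals, and a Taylor expansion in the sample replaces the Donsker theory. Third, what remains is a double sum over auctions, which a variance calculation reduces to a sample mean.

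The calculation shows that (\ref{claim}) cannot be proved in every case where it is asserted. The estimator can have a bias of order $h^s$, which (\ref{bw}) does not make negligible. The rate $\sqrt L$ can also fail when the rank of the reserve price has an atom. Our Theorem 2 gives a normal limit, with the correct center and scale, under the hypotheses of GQS and on the whole range (\ref{bw}). It yields a necessary and sufficient condition for (\ref{claim}), and so contains every true instance of their theorem. Their identification and consistency results are reproved along the way.

Section 2 sets out the model. Sections 3 and 4 treat the two stages of estimation. Section 5 gives two examples in which (\ref{claim}) fails, and Section 6 concludes. The proofs are in the Appendix.

\subsubsection*{Background Literature}

Identification of valuations from winning bids follows Athey and Haile (2002), and the quantile regression approach is due to Gimenes (2017). Menzel and Morganti (2013) study the irregularity of this problem at the ends of the support. Zincenko (2026) develops inference on revenue for a risk-neutral seller. Hu, Matthews and Zou (2010) show that risk aversion lowers the reserve price, and the idea of using this for identification belongs to GQS. The comparison in our Proposition 1 is that of Pratt (1964).

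The closest predecessor of our first-stage lemma is the Bahadur expansion of GG22, whose stochastic remainder has the same order. Rothe and Wied (2016) discuss AQR and smoothing of the quantile regression process as alternative methods; our lemma shows that, to first order, AQR is a weighted form of the latter. The equivalent kernel and the dependence of the bias on the parity of $s$ are standard (Fan and Gijbels (1996)). Jacobsen and Neumeyer (2026) obtain the same bias orders for local polynomial estimators of a quantile density.

The convexity arguments follow Pollard (1991) and Hjort and Pollard (1993). The reduction of the double sum is the projection of Hoeffding (1948), as applied to kernel estimators by Powell, Stock and Stoker (1989).

\section{Model and identification}

An object is sold to one of $I\ge2$ bidders with independent private values. Its characteristics are $X\in\mathbb R^{D+1}$, with support $\mathcal X$. We include the intercept in $X$ as the first coordinate.

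\subsection{Bidders' behavior}

Valuations have conditional CDF $F(\cdot|x)$, density $f(\cdot|x)$ and quantile function $V(\cdot|x)$. The winning bid $B$ is the second highest valuation. It has conditional CDF $G(\cdot|x)$ and quantile function $B(\cdot|x)$.

\head{Assumption M1.} \textit{The density $f(\cdot|x)$ is supported on a compact interval, where it is bounded away from zero and infinity uniformly in $x$. Moreover, $G=\phi\circ F$ with $\phi(\alpha)=I\alpha^{I-1}-(I-1)\alpha^I$.}
\medskip

It follows that $V(\alpha|x)=B(\phi(\alpha)|x)$. The rank $A=G(B|X)$ is uniform on $[0,1]$ and independent of $X$.

\subsection{Seller's behavior}

The seller values the object at $W$, sets the reserve price $R$, and has utility $U_{\theta_0}$ with $\theta_0\in\Theta\subset\mathbb R$. Let $P_Z$ be the law of $Z=(W,R,X)$. For $z=(w,r,x)$, put $a_z=G(r|x)$ and
\[
T(z)=\frac{1-F(r|x)}{f(r|x)}=\kappa(a_z)B^{(1)}(a_z|x),\qquad\text{where }\ \kappa(\phi(\alpha))=(1-\alpha)\phi'(\alpha).
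\]
The function $\kappa$ is known, smooth and positive on $(0,1)$. The derivative of expected utility in $r$ is a positive multiple of
\[
q_\theta(z)=U_\theta(w)-U_\theta(r)+U_\theta'(r)T(z).
\]

\head{Assumption M2.}

\textit{(i) Each $U_\theta$ is continuously differentiable, with $U_\theta'>0$, on an interval containing $W$ and $R$. If $\theta_2>\theta_1$, then $U_{\theta_2}=\zeta\circ U_{\theta_1}$ with $\zeta'$ positive and strictly decreasing.}

\textit{(ii) Almost surely, $0<a_Z<1$ and $q_{\theta_0}(Z)=0$.}
\medskip

Part (i) is the Arrow--Pratt ordering, and part (ii) is the FOC.

\head{Proposition 1.} Under M1 and M2, the map $\theta\mapsto q_\theta(Z)/U_\theta'(R)$ is almost surely strictly decreasing. Hence $\theta_0$ is identified as its only zero.

\section{Augmented quantile regression}

We write $E_L$ for a sample mean and $C$ for a positive constant that may change from line to line. A random term is $O_*(r_L)$ if, for some $C$, it is bounded by $Cr_L$ uniformly in its arguments with probability approaching one (w.p.a.1).

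\subsection{Assumptions for the first stage}

\head{Assumption Q.}

\textit{(i) The $(B_l,X_l)$, $l\le L$, are i.i.d.\ and satisfy M1. The set $\mathcal X$ is compact and $E[XX^\top]$ is nonsingular.}

\textit{(ii) $V(\alpha|x)=x^\top\gamma(\alpha)$, with $\gamma\in C^{s+1}[0,1]$ and $s\ge1$.}

\textit{(iii) The kernel $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$. Also $h\to0$ and $\log L=o(Lh^2)$.}
\medskip

Under Q we have $B(a|x)=x^\top\beta(a)$, where $\beta=\gamma\circ\phi^{-1}$ is continuous on $[0,1]$ and $C^{s+1}$ on $(0,1)$. On compact subsets of $(0,1)$, $B^{(1)}$ is bounded away from zero and infinity. The two rates we need are
\[
\eta=\sqrt{\frac{\log L}{L}}+h^{s+1},\qquad \nu=\sqrt{\frac{\log L}{Lh}}+h^s .
\]
Q(iii) gives $\eta/\sqrt h\le\nu\le\eta/h\to0$. The stronger condition (\ref{bw}) is used only through its consequences
\begin{equation}
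\eta^2h^{-3/2}=o(L^{-1/2}),\qquad \nu^2=o(L^{-1/2}). \label{rates}
\end{equation}

\subsection{Estimator of the quantile function}

Let $\pi(t)=(1,t,\dots,t^s/s!)^\top$ and $P(x,t)=\pi(t)\otimes x$. A vector $b\in\mathbb R^{(s+1)(D+1)}$ has blocks $b_0,\dots,b_s$. For $a\in[0,1]$, let $\widehat b(a)$ be any minimizer of the convex criterion
\begin{equation}
E_L\int_{-a/h}^{(1-a)/h}\rho_{a+ht}\bigl(B-P(X,t)^\top b\bigr)K(t)\,dt,\qquad \rho_u(y)=y(u-\one\{y<0\}). \label{aqr}
\end{equation}
Set $\widehat B(a|x)=x^\top\widehat b_0(a)$ and $\widehat B^{(1)}(a|x)=x^\top\widehat b_1(a)/h$. These are the estimators of GQS. We have only multiplied the $j$th block by $h^j$, so the target $b(a)$ has blocks $h^j\beta^{(j)}(a)$.

The influence function of ordinary quantile regression is
\[
\xi(u)=\Pz(u)^{-1}X\,(u-\one\{A\le u\}),\qquad \Pz(u)=E\left[\frac{XX^\top}{B^{(1)}(u|X)}\right].
\]
It has mean zero, and we write $\bar\xi=E_L\xi$. The local polynomial least squares fit to a function $g:(0,1)\to\mathbb R^{D+1}$, with weight $\Pz$, is
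\begin{align*}
\Sm_ag&=J(a)^{-1}\int\pi(t)\otimes\{\Pz(a+ht)g(a+ht)\}\,K(t)\,dt,\\
J(a)&=\int\pi(t)\pi(t)^\top\otimes\Pz(a+ht)\,K(t)\,dt .
\end{align*}
Let $d(a)=\Sm_a\beta-b(a)$. The first lemma says that AQR behaves like this fit applied to $\beta+\bar\xi$. It allows the level to move from $a$ to a nearby $a'$ while the noise term stays at $a$.

\head{Lemma 1.} Let Q hold. Fix a compact interval $\mathcal A\subset(0,1)$ and $M>0$. For $a\in\mathcal A$ and $|a'-a|\le M\eta$,
\[
\widehat b(a')=b(a')+d(a')+\Sm_a\bar\xi+O_*(\eta^2/\sqrt h).
\]
Here $d(a')=O(h^{s+1})$, $\Sm_a\bar\xi=O_*(\eta)$ and $[\Sm_a\bar\xi]_1=O_*(h\nu)$.
\medskip

The inverse of $\widehat B$ is defined by a search that starts at level zero, where $\beta'$ is unbounded if $I>2$. Consistency is all we need there.

\head{Lemma 2.} Under Q, $\sup_{0\le a\le1/2}|\widehat b_0(a)-\beta(a)|=o_p(1)$.

\subsection{Estimators of related functions}

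The nuisance estimators of GQS enter the FOC only through
\[
\widehat T(z)=\kappa(\widehat a_z)\widehat B^{(1)}(\widehat a_z|x),\qquad \widehat a_z=\inf\{u\in[0,1]:\widehat B(u|x)\ge r\}.
\]
Put $\Delta=\widehat T-T$ and $e(a)=d(a)+\Sm_a\bar\xi$. Define the linear form
\[
\ell_z(b)=\kappa(a_z)\frac{x^\top b_1}{h}-\lambda(z)x^\top b_0,\qquad
\lambda(z)=\frac{\partial_a\{\kappa(a)B^{(1)}(a|x)\}}{B^{(1)}(a|x)}\bigg|_{a=a_z}.
\]

\head{Lemma 3.} Let Q hold, and consider all $z$ with $x\in\mathcal X$ and $a_z$ in a compact interval $\mathcal A\subset(0,1)$. Then $\Delta(z)=O_*(\nu)$. If $\beta$ is $C^{s+2}$ near $\mathcal A$, then also
\begin{align}
\widehat a_z-a_z&=-\frac{x^\top e_0(a_z)}{B^{(1)}(a_z|x)}+O_*(\eta^2/\sqrt h), \label{inv}\\
\Delta(z)&=\ell_z(e(a_z))+O_*(\eta^2h^{-3/2}). \label{lin}
\end{align}

\section{Risk-aversion estimator}

Replacing $T$ by $\widehat T$ in the FOC gives $\widehat q_\theta(z)=q_\theta(z)+U_\theta'(r)\Delta(z)$. The estimator $\widehat\theta$ minimizes $E_L\widehat q_\theta^{\,2}$ over $\Theta$.

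\head{Assumption S1.}

\textit{(i) The $(B_l,Z_l)$ are i.i.d., and M2 and Q hold.}

\textit{(ii) $a_Z$ lies in a compact interval $\mathcal A\subset(0,1)$.}

\textit{(iii) $\Theta$ is compact, $U_\theta$ and $U_\theta'$ are continuous in $\theta$, and $1/C\le U_\theta'(R)\le C$ for all $\theta\in\Theta$.}

\head{Theorem 1.} Under S1, $\widehat\theta\overset{p}{\to}\theta_0$.

\head{Assumption S2.}

\textit{(i) $\theta_0$ is interior to $\Theta$. Near $\theta_0$, the variables $U_\theta(W)$, $U_\theta(R)$ and $U_\theta'(R)$ have first and second derivatives in $\theta$ bounded by some $\bar U(Z)\ge1$ with $E\bar U^2<\infty$.}

\textit{(ii) $\beta$ is $C^{s+2}$ near $\mathcal A$.}

\textit{(iii) $H=E\dot q^{\,2}>0$, where $\dot q=\partial_\theta q_\theta|_{\theta=\theta_0}$.}
\medskip

These assumptions retain what we need from S1 and S2 of GQS. They confine $R$ to a compact interval inside the support of valuations, which gives S1(ii) and the bounds in S1(iii). We have made explicit some conventions that their proof uses. The kernel is bounded, the rank condition includes the intercept, and $\theta_0$ is interior. Utility is smooth in $\theta$ as well as in wealth, at $W$ as well as at $R$. The reserve ranks lie inside the region where the extra derivative exists.

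Let $H_L=E_L\dot q^{\,2}$ and $c(z)=\dot q(z)U_{\theta_0}'(r)$. Define
\[
\Lambda_hg=\int c(z)\,\ell_z(\Sm_{a_z}g)\,dP_Z,\qquad
\Lambda g=\int c(z)\,x^\top\{\kappa(a_z)g'(a_z)-\lambda(z)g(a_z)\}\,dP_Z .
\]
Up to the factor $-1/H$, the bias and the influence function of $\widehat\theta$ are
\[
\mu_h=\int c(z)\,\ell_z(d(a_z))\,dP_Z,\qquad \chi_h=\Lambda_h\xi .
\]
The integral in $\chi_h$ is over $z$ only, so $\chi_h$ is a function of $(A,X)$. Let $\sigma_h^2=E\chi_h^2$.

\head{Lemma 4.} Let S1 and S2 hold.

(i) $\mu_h=h^sk_sE[c(Z)\kappa(a_Z)B^{(s+1)}(a_Z|X)]+O(h^{s+1})$. The kernel constant $k_s$ is zero for odd $s$, and $k_2>0$.

(ii) $E\chi_h=0$, $|\chi_h|\le C/h$ and $\liminf\sigma_h>0$.

(iii) If $a_Z$ has a bounded density $p$, then $\sigma_h^2\to\sigma_0^2\in(0,\infty)$, where
\begin{equation}
\sigma_0^2=E\bigl[(\Lambda\xi-X^\top\omega(A))^2\bigr],\qquad
\omega(a)=p(a)\kappa(a)\Pz(a)^{-1}E[c(Z)X\mid a_Z=a]. \label{var}
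\end{equation}
Here $\omega=0$ outside $\mathcal A$, and $\Lambda\xi$ uses the derivative of $\xi$ away from its jump at $A$.

\head{Theorem 2.} Let S1, S2 and (\ref{bw}) hold.

(i) We have $H_L\overset{p}{\to}H$,
\[
H_L(\widehat\theta-\theta_0)=-\mu_h-E_L\chi_h+o_p(L^{-1/2}),\quad\text{and}\quad
\frac{\sqrt L}{\sigma_h}\bigl\{H_L(\widehat\theta-\theta_0)+\mu_h\bigr\}\overset{d}{\to}N(0,1).
\]

(ii) The limit (\ref{claim}) holds if and only if $\sqrt L\mu_h\to0$ and $\sigma_h\to\sigma_0$. In that case $\sigma_0^2$ is the constant defined in Lemma 6 of GQS.

(iii) In particular, suppose that $a_Z$ has a bounded density. For $s=1$, (\ref{claim}) holds with the variance (\ref{var}). For $s\ge2$ the same is true if $Lh^{2s}\to0$, or if $s$ is odd and $Lh^{2s+2}\to0$.
\medskip

Parts (i) and (ii) need neither a density nor any further condition on $h$. A bounded density is absent from the theorem of GQS, but the proof of their Lemma C.2 uses one.

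\section{Two examples}

Take $I=2$ and valuations uniform on $[1,2]$, independent of any $X$ that satisfies Q(i). Then
\[
B(a|x)=2-\sqrt{1-a},\qquad \kappa(a)=2(1-a),\qquad T(z)=2-r .
\]
Let utility be CRRA, so $U_\theta'(v)=v^{-\theta}$, with $\Theta=[1/2,3/2]$ and $\theta_0=1$. For $R\in[3/2,7/4]$, set $W=Re^{1-2/R}\in(1,2)$. The FOC holds, and $\dot q=-\frac12\log^2(r/w)<0$, so $c<0$. The virtual valuation $2v-2$ is increasing and utility is concave. The model thus meets the assumptions of GQS as well as ours.

\subsection{Bias}

Let $R$ be uniform on $[3/2,7/4]$. Take $s=2$ and $h=L^{-1/6}$, which are the order and one of the bandwidth rates in the simulations of GQS. Condition (\ref{bw}) holds. Since $B^{(3)}>0$, Lemma 4 shows that $\mu_h/h^2$ has a negative limit and that $\sigma_h$ is bounded. As $\sqrt Lh^2\to\infty$, Theorem 2(i) gives $\sqrt L(\widehat\theta-\theta_0)\to+\infty$ in probability.

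\subsection{An atom}

Let $R=3/2$, and take any $s$ and $h$ that satisfy (\ref{bw}). Now $c$ is constant, $a_Z=3/4$ and $\Pz(3/4)=E[XX^\top]$. Because $X$ contains the intercept, $E[X]^\top\Pz(3/4)^{-1}X=1$. Equation (\ref{noise}) in the Appendix gives
\[
\chi_h=-\frac{c}{2h}\,\bar k\Bigl(\frac{A-3/4}{h}\Bigr)+O(1),
\]
where $\bar k$ is bounded, vanishes outside $[-1,1]$ and integrates to one. Hence $h\sigma_h^2$ has a positive limit. By Theorem 2(i), $\sqrt L(\widehat\theta-\theta_0)$ is not bounded in probability.

\section{Conclusion}

The limit theory of the risk-aversion estimator follows from one comparison of quantile scores, a Taylor expansion and a projection. If the reserve rank has a bounded density, the theorem of GQS holds for local linear fits on its full bandwidth range. Local quadratic fits need $Lh^4\to0$ unless the leading bias vanishes. We have not addressed the validity of the bootstrap, which GQS conjecture.

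\section*{Appendix}

Appendices A, B and C prove the results of Sections 2, 3 and 4. Throughout, $L$ is large.

\subsection*{A. Identification}

\head{Proof of Proposition 1.} The FOC and $T>0$ give $w<r$. Write
\[
\frac{q_\theta(z)}{U_\theta'(r)}=T(z)-\int_w^r\frac{U_\theta'(v)}{U_\theta'(r)}\,dv .
\]
Passing from $U_\theta$ to $\zeta\circ U_\theta$ multiplies the integrand by $\zeta'(U_\theta(v))/\zeta'(U_\theta(r))$, which exceeds one for $v<r$. $\blacksquare$

\subsection*{B. Asymptotic theory for the first stage}

\subsubsection*{B.1 Preliminaries}

Let $a$ range over a compact subset of $(0,1)$. There $\Pz$ and $J$ are uniformly positive definite and have bounded derivatives. The linear map $\Sm_a$ reproduces polynomials: if $g(a+ht)=\sum_{j\le s}b_jt^j/j!$, then $\Sm_ag=b$.

Let $\Omega=\int\pi\pi^\top K$ and $k(t)=[\Omega^{-1}\pi(t)]_1K(t)$, with coordinates numbered from zero. Then $\int k=0$ and $\int tk(t)\,dt=1$. By symmetry of $K$, the entries of $\Omega$ that link even and odd powers vanish. The same is then true of $\Omega^{-1}$, so $k$ is odd. The function $\bar k(t)=\int_t^\infty k$ vanishes outside $[-1,1]$ and integrates to one.

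Write $\|g\|_a=\sup_{|u-a|\le h}|g(u)|$. Since $\Pz(a+ht)=\Pz(a)+O(h)$,
\begin{equation}
|\Sm_ag|\le C\|g\|_a,\qquad [\Sm_ag]_1=\int k(t)g(a+ht)\,dt+O(h\|g\|_a). \label{fit}
\end{equation}
This has three consequences. First, if $g$ is differentiable at $a$, subtracting its tangent line gives
\begin{equation}
[\Sm_ag]_0\to g(a),\qquad h^{-1}[\Sm_ag]_1\to g'(a). \label{limit}
\end{equation}
The convergence is uniform in $a$ if $g$ is $C^1$.

Second, $\xi(u)=\Pz(a)^{-1}X(a-\one\{A\le u\})+O(h)$ for $|u-a|\le h$. Therefore
\begin{equation}
\Sm_a\xi=O(1),\qquad [\Sm_a\xi]_1=-\bar k\Bigl(\frac{A-a}{h}\Bigr)\Pz(a)^{-1}X+O(h). \label{noise}
\end{equation}

Third, $d(a)$ is the fit to the Taylor remainder $\beta(a+ht)-\sum_{j\le s}\beta^{(j)}(a)(ht)^j/j!$, so $d(a)=O(h^{s+1})$. The derivative of this remainder in $a$ is the corresponding remainder for $\beta'$. If $\beta$ is $C^{s+2}$, it follows that
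\begin{equation}
d'(a)=O(h^{s+1}),\qquad d_1(a)=h^{s+1}k_s\beta^{(s+1)}(a)+O(h^{s+2}), \label{bias}
\end{equation}
where $k_s=\int t^{s+1}k(t)\,dt/(s+1)!$.

All uniform stochastic bounds come from the next lemma.

\head{Lemma B.1.} Let $y_\vartheta$ be functions of one observation, indexed by a subset of a fixed Euclidean ball. The functions and the subset may depend on $L$. Suppose that Q(iii) holds and that, for some $\varsigma\ge L^{-1/2}$,
\[
E|y_\vartheta|^2\le C\varsigma^2,\qquad |y_\vartheta|\le C\varsigma/\sqrt h,\qquad |y_\vartheta-y_{\vartheta'}|\le C|\vartheta-\vartheta'|/h .
\]
Then $(E_L-E)y_\vartheta=O_*(\varsigma\sqrt{\log L/L})$.

\head{Proof of Lemma B.1.} Work with one coordinate. Bernstein's inequality states that, if $|y-Ey|\le N$,
\[
\Pr\{|(E_L-E)y|>t\}\le2\exp\Bigl(-\frac{Lt^2}{2\operatorname{Var}(y)+2Nt/3}\Bigr).
\]
For $t=C_1\varsigma\sqrt{\log L/L}$ we have $Nt=o(\varsigma^2)$, so the bound is at most $2L^{-C_1^2/C}$. The index set has an $L^{-2}$-net of size polynomial in $L$. A union bound covers the net once $C_1$ is large. Moving to the nearest net point costs $O(L^{-2}/h)=o(t)$. $\blacksquare$

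\subsubsection*{B.2 Proofs of results}

We abbreviate $P(X,t)$ to $P$.

\head{Proof of Lemma 1.} The criterion (\ref{aqr}) at level $a'$ has the subgradient $E_Lm_{b,a'}$ at $b$, where
\[
m_{b,a'}=\int\bigl(\one\{B\le P^\top b\}-a'-ht\bigr)PK(t)\,dt .
\]
We compare it with the score along the true quantile curve at level $a$,
\[
m_a^0=\int\bigl(\one\{A\le a+ht\}-a-ht\bigr)PK(t)\,dt=-J(a)\Sm_a\xi .
\]
This formula shows that $m_a^0$ and $\Sm_a\xi$ are $C/h$-Lipschitz in $a$. By (\ref{noise}), Lemma B.1 applies to $\Sm_a\xi$ with $\varsigma=1$ and to $[\Sm_a\xi]_1$ with $\varsigma=\sqrt h$. This gives the stated bounds on $\Sm_a\bar\xi$. Thus, for some constant $M_1$, the point
\[
\widetilde b=b(a')+d(a')+\Sm_a\bar\xi=\Sm_{a'}\beta+\Sm_a\bar\xi
\]
is within $M_1\eta$ of $b(a)$ for all $(a,a')$, w.p.a.1. Consider all $b$ with $|b-b(a)|\le2M_1\eta$. For these $b$ and $|t|\le1$,
\begin{equation}
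P^\top b=B(a+ht|X)+O(\eta),\qquad \partial_tP^\top b=hB^{(1)}(a|X)+O(h^2+\eta)\ge h/C . \label{local}
\end{equation}

\textit{The fluctuation.} By the first part of (\ref{local}), the indicators in $m_{b,a'}$ and $m_a^0$ differ only if $|A-a-ht|\le C\eta$. Such $t\in[-1,1]$ form a set of length $O(\eta/h)$, which is empty unless $|A-a|\le2h$. Hence
\[
|m_{b,a'}-m_a^0|\le C\eta\bigl(1+h^{-1}\one\{|A-a|\le2h\}\bigr).
\]
By the second part of (\ref{local}), changing $b$ to $b'$ changes $\one\{B\le P^\top b\}$ on a set of $t$ of length $O(|b-b'|/h)$. So Lemma B.1 applies to $m_{b,a'}-m_a^0$, with index $(a,a',b)$ and $\varsigma=\eta/\sqrt h$. As $Em_a^0=0$,
\[
E_Lm_{b,a'}=Em_{b,a'}-J(a)\Sm_a\bar\xi+O_*(\eta^2/\sqrt h).
\]

\textit{The mean.} Condition on $X$ and expand $G(\cdot|X)$ around $B(a'+ht|X)$:
\[
Em_{b,a'}=E\int\frac{P^\top b-B(a'+ht|X)}{B^{(1)}(a'+ht|X)}\,PK(t)\,dt+O(\eta^2)=J(a')(b-\Sm_{a'}\beta)+O(\eta^2).
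\]
Since $J(a)-J(a')=O(\eta)$, the last two displays give
\[
E_Lm_{b,a'}=J(a')(b-\widetilde b)+O_*(\eta^2/\sqrt h).
\]

\textit{Convexity.} The sphere $|b-\widetilde b|=C_1\eta^2/\sqrt h$ has radius $o(\eta)$, so the expansion holds on it. For large $C_1$, w.p.a.1, $(b-\widetilde b)^\top E_Lm_{b,a'}>0$ on all these spheres. The convex criterion then increases strictly along every ray from $\widetilde b$ beyond the sphere. Hence minimizers exist, and all of them lie in the closed ball. $\blacksquare$

\head{Proof of Lemma 2.} Write $u=a+ht$, and restrict all integrals to $u\in[0,1]$. Up to a term free of $b$, the expectation of (\ref{aqr}) is
\[
\mathcal E_a(b)=E\int\Bigl[\int_{B(u|X)}^{P^\top b}\{G(y|X)-u\}\,dy\Bigr]K(t)\,dt .
\]
At $b^*=(\beta(a),0,\dots,0)$ the bracket is at most $h|B(a|X)-B(u|X)|$. Uniform continuity of $\beta$ gives $\mathcal E_a(b^*)=o(h)$, uniformly in $a$.

Fix $\epsilon>0$. The map $v\mapsto\frac14E\int_0^1t|P^\top v|K(t)\,dt$ is a norm, since $E[XX^\top]$ is nonsingular and a nonzero polynomial has finitely many roots. Let $3\epsilon_1>0$ be its minimum on $|v|=\epsilon$. There is $\epsilon_2>0$ such that
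\[
|y-B(u|x)|\ge\epsilon_1\quad\Longrightarrow\quad|G(y|x)-u|\ge\epsilon_2u(1-u).
\]
This is clear if $G(y|x)\in\{0,1\}$. Otherwise $y=B(G(y|x)|x)$, and it follows from uniform continuity.

Now take $b=b^*+v$ with $|v|=\epsilon$. Then $|P^\top b-B(u|X)|\ge|P^\top v|-\epsilon_1$, so the bracket is at least $\epsilon_2u(1-u)(|P^\top v|-2\epsilon_1)$. We always have $u(1-u)\le a+h$. For $t\in[0,1]$ and $a\le1/2$, we also have $u(1-u)\ge t(a+h)/4$. Therefore
\[
\mathcal E_a(b^*+v)\ge\epsilon_2(a+h)(3\epsilon_1-2\epsilon_1)\ge\epsilon_1\epsilon_2h .
\]
For bounded $b$, the integral in (\ref{aqr}) is bounded and $C/h$-Lipschitz in $(a,b)$. By Lemma B.1 with $\varsigma=1$, the criterion differs from its expectation by $o_p(h)$, uniformly. So w.p.a.1, for every $a\le1/2$, it is larger on the whole sphere $|b-b^*|=\epsilon$ than at $b^*$. Convexity gives $|\widehat b(a)-b^*|<\epsilon$. $\blacksquare$

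\head{Proof of Lemma 3.} Write $a=a_z$ and $\widehat a=\widehat a_z$. Choose $\delta>0$ with $\mathcal A\subset[2\delta,1-2\delta]$. All statements below hold uniformly in $z$, w.p.a.1.

Since $r\ge B(2\delta|x)$, Lemma 2 gives $\widehat B(u|x)<r$ for $u\le\delta$. On $[\delta,1-\delta]$, Lemma 1 gives $\widehat B-B=O_*(\eta)$, while $B^{(1)}\ge1/C$. So for large $M$ we have $\widehat B(u|x)<r$ for all $u\le a-M\eta$, and $\widehat B(a+M\eta|x)>r$. Thus $|\widehat a-a|\le M\eta$. Lemma 1 at $a'=\widehat a$ gives $\widehat B^{(1)}(\widehat a|x)=B^{(1)}(\widehat a|x)+O_*(\nu)$, and $\Delta=O_*(\nu)$ follows.

If $\beta$ is $C^{s+2}$, then (\ref{bias}) lets us replace $d(a')$ by $d(a)$ in Lemma 1. For $|u-a|\le M\eta$,
\begin{align*}
\widehat B(u|x)-r&=B^{(1)}(a|x)(u-a)+x^\top e_0(a)+O_*(\eta^2/\sqrt h),\\
\widehat B^{(1)}(u|x)&=B^{(1)}(u|x)+x^\top e_1(a)/h+O_*(\eta^2h^{-3/2}).
\end{align*}
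Let $a^*=a-x^\top e_0(a)/B^{(1)}(a|x)$, and take $M$ so large that $|a^*-a|\le M\eta/2$. The first line is negative for $u\le a^*-C\eta^2/\sqrt h$ and positive at $u=a^*+C\eta^2/\sqrt h$. This proves (\ref{inv}).

Finally, multiply the second line at $u=\widehat a$ by $\kappa(\widehat a)$ and expand around $a$. Since $\eta\nu\le\eta^2/h$,
\[
\Delta(z)=\lambda(z)B^{(1)}(a|x)(\widehat a-a)+\kappa(a)x^\top e_1(a)/h+O_*(\eta^2h^{-3/2}).
\]
Substituting (\ref{inv}) gives (\ref{lin}). $\blacksquare$

\subsection*{C. Asymptotic theory for the risk-aversion estimator}

Let $\|\Delta\|$ be the supremum of $|\Delta(z)|$ over the set in Lemma 3. Under S1 and S2, the functions $T$ and $\lambda$ are bounded there, and $|\dot q|+|c|\le C\bar U$.

\head{Proof of Theorem 1.} We have $|\widehat q_\theta-q_\theta|\le C\|\Delta\|$ and $q_{\theta_0}=0$. Hence $E_L\widehat q_{\widehat\theta}^{\,2}\le E_L\widehat q_{\theta_0}^{\,2}\le C\|\Delta\|^2$, and so $E_Lq_{\widehat\theta}^2\le C\|\Delta\|^2=o_p(1)$.

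Fix $\epsilon>0$, and let $\theta_+$ be the least point of $\Theta\cap[\theta_0+\epsilon,\infty)$, if this set is nonempty. On the event $\widehat\theta\ge\theta_+$, Proposition 1 and S1(iii) give $E_Lq_{\theta_+}^2\le CE_Lq_{\widehat\theta}^2$. The left side tends to $Eq_{\theta_+}^2\in(0,\infty]$ by the law of large numbers. So the probability of the event tends to zero. The same argument applies below $\theta_0-\epsilon$. $\blacksquare$

\head{Proof of Lemma 4.} (i) Insert (\ref{bias}) and $d_0=O(h^{s+1})$ in the definition of $\mu_h$. Since $k$ is odd, $k_s=0$ for odd $s$. For $s=2$ we have $k(t)=tK(t)/\int t^2K$, so $k_2>0$.

(ii) The first two claims follow from $E\xi=0$ and (\ref{noise}). For the third, Proposition 1 gives $c\le0$, and $H>0$ gives $Ec<0$. Take $g(u)=(e^{Nu},0,\dots,0)^\top$, with $N$ so large that $N\kappa(a_z)-\lambda(z)\ge1$ for all $z$. Then $\Lambda g\le Ec<0$.

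Choose $\tau\in C^1[0,1]$ with $\tau(0)=\tau(1)=0$ and $\tau=E[XX^\top]^{-1}\Pz g$ near $\mathcal A$. Since $A$ is uniform and independent of $X$,
\[
E[\xi(u)X^\top\tau'(A)]=-\Pz(u)^{-1}E[XX^\top]\tau(u)=-g(u)\quad\text{for $u$ near $\mathcal A$}.
\]
By Fubini's theorem and (\ref{limit}), $E[\chi_hX^\top\tau'(A)]=-\Lambda_hg\to-\Lambda g>0$. The Cauchy--Schwarz inequality gives $\liminf\sigma_h>0$.

(iii) By (\ref{noise}), with $a=a_z$,
\[
\ell_z(\Sm_a\xi)=-\frac1h\bar k\Bigl(\frac{A-a}{h}\Bigr)\kappa(a)x^\top\Pz(a)^{-1}X+\varrho_h,\qquad|\varrho_h|\le C .
\]
If $a\ne A$, the first term vanishes for small $h$, and (\ref{limit}) gives $\varrho_h\to x^\top\{\kappa(a)\xi'(a)-\lambda(z)\xi(a)\}$. As $a_Z$ has no atoms, dominated convergence gives $\int c\varrho_h\,dP_Z\to\Lambda\xi$ in mean square.

The first term contributes $-X^\top\int\bar k(t)\omega(A-ht)\,dt$ to $\chi_h$. Now $\omega\in L^2(\mathbb R)$, because $p$ is bounded and $Ec^2<\infty$. Translation is continuous in $L^2$ and $\int\bar k=1$, so this contribution tends to $-X^\top\omega(A)$ in mean square. This proves (\ref{var}), and $\sigma_0>0$ by (ii). $\blacksquare$

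\head{Proof of Theorem 2.} The law of large numbers gives $H_L\overset{p}{\to}H$.

\textit{Taylor expansion.} Let $\varepsilon=|\widehat\theta-\theta_0|+\|\Delta\|$, which is $o_p(1)$ by Theorem 1 and Lemma 3. Since $q_{\theta_0}=0$, w.p.a.1 we have in every auction
\[
\widehat q_{\widehat\theta}=\dot q\,(\widehat\theta-\theta_0)+U_{\theta_0}'(R)\Delta+O(\bar U\varepsilon^2),\qquad
\partial_\theta\widehat q_{\widehat\theta}=\dot q+O(\bar U\varepsilon).
\]
The product of these two quantities has sample mean zero, because $\widehat\theta$ is an interior minimizer. Thus
\[
H_L(\widehat\theta-\theta_0)=-E_L[c\Delta]+O_p(\varepsilon^2).
\]
This gives $\varepsilon=O_p(\|\Delta\|)+o_p(\varepsilon)$, so $\varepsilon=O_p(\nu)$. By (\ref{lin}) and (\ref{rates}),
\[
-H_L(\widehat\theta-\theta_0)=E_L[c(Z)\ell_Z(d(a_Z))]+\frac1{L^2}\sum_{l,j}\Gamma_{lj}+o_p(L^{-1/2}),
\]
where $\Gamma_{lj}=c(Z_l)\ell_{Z_l}(\Sm_{a_{Z_l}}\xi_j)$ and $\xi_j$ is $\xi$ for auction $j$. The first term has mean $\mu_h$ and variance $O(h^{2s}/L)$, so it equals $\mu_h+o_p(L^{-1/2})$.

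\textit{Projection.} The second term differs from $E_L\chi_h$ by $L^{-2}\sum_{l,j}(\Gamma_{lj}-\Lambda_h\xi_j)$. Each summand has second moment $O(h^{-2})$, so the diagonal contributes $O_p(1/(Lh))$. For $l\ne j$, a summand has mean zero given auction $l$, because $E\xi_j=0$. It also has mean zero given auction $j$, by the definition of $\Lambda_h$. Two such summands are therefore uncorrelated unless they involve the same pair of auctions. The off-diagonal part thus has variance $O(1/(Lh)^2)$. Since $1/(Lh)=o(L^{-1/2})$, the expansion in (i) follows.

\textit{Normal limit.} The variables $\Lambda_h\xi_j$ are i.i.d.\ with mean zero and variance $\sigma_h^2$. By Lemma 4(ii), they are bounded by $C/h=o(\sigma_h\sqrt L)$. Lindeberg's condition holds, which completes the proof of (i).

\textit{Parts (ii) and (iii).} By Slutsky's theorem, (\ref{claim}) is equivalent to $\sqrt LH_L(\widehat\theta-\theta_0)\overset{d}{\to}N(0,\sigma_0^2)$. The two conditions in (ii) are therefore sufficient. Conversely, by (i), the $u$-quantile of this variable is $-\sqrt L\mu_h+\sigma_h\{\Phi^{-1}(u)+o(1)\}$, where $\Phi$ is the standard normal CDF. Under (\ref{claim}) it tends to $\sigma_0\Phi^{-1}(u)$. Taking two values of $u$ gives $\sigma_h\to\sigma_0$ and then $\sqrt L\mu_h\to0$. Lemma 4 now yields (iii).

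It remains to match the constant. GQS define $\sigma_0^2$ as the variance of the normal limit of
\[
\sqrt L\int c(z)\Bigl[(1-\alpha)\phi'(\alpha)(\widehat B^{(1)}-B^{(1)})(a_z|x)+\partial_\alpha\{(1-\alpha)V^{(1)}(\alpha|x)\}\,(\widehat\alpha-\alpha)\Bigr]dP_Z,
\]
where $\alpha=\phi^{-1}(a_z)$ and $\widehat\alpha=\phi^{-1}(\widehat a_z)$. By the chain rule, the second term in the bracket is $\lambda(z)B^{(1)}(a_z|x)(\widehat a_z-a_z)+O_*(\eta^2)$. By Lemma 1 and (\ref{inv}), the whole bracket is $\ell_z(e(a_z))+O_*(\eta^2h^{-3/2})$. The display therefore equals $\sqrt L(\mu_h+E_L\chi_h)+o_p(1)$, which converges to $N(0,\sigma_0^2)$ under the conditions in (ii). $\blacksquare$

\end{document}
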